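# Optimal Explicit Density Approximation from Sliced Rank Histograms in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant statistical loss (ISL) and its dual compare two distributions through the rank of one sample among $K$ reference samples. De Frutos, Vázquez, Olmos and Míguez derived from the rank histogram a closed-form univariate density approximation, with a stated truncation error of order $1/K$, and extended their error bound to one-dimensional slices. We give a closed-form approximation of the *joint* density on $\mathbb R^d$ and determine the exact order of its error. Suppose that the reference is smooth and positive, that the two densities differ by a $C^\beta$ function, and that the sliced histograms are known up to a mean $\ell^1$ error $\delta$. Under an additional condition on the slices when $d$ is even, the local uniform error is at most a constant times
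$$\delta^{\beta/(\beta+d)}+\Big[K\log\big(e+K^{-(\beta+d)/2}/\delta\big)\Big]^{-\beta/2}+K^{-\beta},$$
and this order is optimal for all $K$ and $\delta$. The additional condition cannot be dropped. For a Gaussian reference, bounded density ratios and $\beta>2$, exact histograms give the rate $K^{-\beta}$ in odd dimension but only $K^{-2}(\log K)^{-1-d/2}$ in even dimension. We also find the sharp bound for an arbitrary reference, and we correct two statements of the original paper.

## 1 Introduction

An implicit generative model produces samples by passing noise through a neural network, and it comes with no formula for its density. A sample-based training loss therefore raises two questions. How close are the model and data densities when the loss is small? Can one density be computed from the other, using the statistics collected during training?

The invariant statistical loss [dFOVM24] measures how far a rank histogram $\mathbb Q_K$ on $\{0,\dots,K\}$ is from uniform. Both questions are studied for this loss, and for its convex dual, in [dFVOM25]. That paper expands the ratio $q=p/\tilde p$ of two univariate densities in the dual Bernstein basis $\tilde b_{n,K}$ and sets
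$$p_K(x)=\tilde p(x)\sum_{n=0}^K\mathbb Q_K(n)\,\tilde b_{n,K}(\tilde F(x)).\tag{1}$$
Its main approximation statements are that $p_K\to p$ pointwise (Theorem 4.4) and that the ISL discrepancy $d_K$ satisfies
$$\|q-1\|_\infty\le (K+1)^2d_K(p,\tilde p)+\frac{\|q''\|_\infty}{8K}\tag{2}$$
(Theorem 4.3 and Equation 3). Its Theorem 5.1 applies (2) to each slice of a multivariate density. We refer throughout to the June 2025 version.

In this work we replace (1) and (2) by optimal statements about the joint density in any dimension.

- **Explicit approximation.** We filter the dual basis and backproject over directions. The resulting formula converges for every continuous density on $\mathbb R^d$ (Theorem 4.1). The unfiltered formula (1) can diverge (Proposition 3.1).
- **Optimal error.** Our main result, Theorem 4.2, gives the bound in the abstract and a matching lower bound. With exact histograms the error is of order $K^{-\beta}$, with no loss in the exponent as $d$ grows.
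- **Role of the hypotheses.** Theorem 4.3 gives the exact rates for a Gaussian reference, which depend on the parity of $d$. Theorem 4.4 shows that over all references the rate drops to $K^{-\beta/(\beta+d)}$.
- **The univariate bound.** In (2), with the derivative taken in the quantile variable, the optimal order of the factor $(K+1)^2$ is $K^{3/2}$ (Theorem 3.3).

The closest sequel to [dFVOM25] is [SdF26], which bounds the gap between an $f$-divergence and its rank-statistic version by $O(K^{-\alpha/2})$ for $\alpha$-Hölder ratios and by $O(K^{-1})$ for $C^2$ ratios. In one dimension, a rank histogram is a binomial mixture. Estimation of the mixing law in Wasserstein distance is studied in [VKVK19]. Lee and Kennedy [LK26] find the minimax rate for a Hölder mixing density at an interior point, using a regularized Legendre series. The barrier $K^{-\beta}$ and a pattern of three regimes already appear in their work, and Theorem 3.3 is a deterministic counterpart that holds uniformly up to the endpoints.

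Our main contribution is the case $d\ge2$. Filtered backprojection and its locality in odd dimension are classical [Nat86], as is the problem of bounding densities through their marginals [KK94]. The difficulty here is that each slice is observed through polynomials in its own nonlinear coordinate, while a lower bound needs a single density that is hidden in all directions at once.

## 2 The invariant statistical loss and its sliced form

### 2.1 Rank statistic and discrepancy

Let $p,\tilde p$ be probability density functions (pdfs) on $\mathbb R$, and let $\tilde F$ be the cdf of the *reference* $\tilde p$. The reference is the model in ISL and the data distribution in dual-ISL, and our results cover both cases. The rank of a draw from $p$ among $K$ independent draws from $\tilde p$ has law
$$\mathbb Q_K(n)=\int b_{n,K}(\tilde F(y))\,p(y)\,dy,\qquad b_{n,K}(t)=\binom Kn t^n(1-t)^{K-n}.$$
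For $g\in L^1[0,1]$ write $\Phi_Kg=(\langle g,b_{n,K}\rangle)_{n=0}^K$, where $\langle\cdot,\cdot\rangle$ is the integral pairing on $[0,1]$. The uniform law is $\mathbb U_K=\Phi_K1$. If $\tilde p>0$, then $\mathbb Q_K=\Phi_K\tilde q$ with $\tilde q=(p/\tilde p)\circ\tilde F^{-1}$.

For pdfs on $\mathbb R^d$, let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S$. The *slice* $p_s$ is the pdf of $s\cdot X$ for $X\sim p$. The symbols $\tilde F_s$, $\mathbb Q_K^s$ and $\tilde q^s$ refer to the pair $(p_s,\tilde p_s)$. We work with
$$D_K(p,\tilde p)=\int_{\mathbb S}\|\mathbb Q^s_K-\mathbb U_K\|_1\,d\sigma(s).$$
For $d=1$ this equals $(K+1)d_K$. In general it is $K+1$ times the sliced discrepancy of [dFVOM25], with the sphere normalized to have mass one.

### 2.2 Smoothness and resolution

Write $\beta=r+\alpha$ with $r$ a nonnegative integer and $0<\alpha\le1$. The seminorm $|f|_\beta$ is the largest $\alpha$-Hölder constant of the derivatives of order $r$. The norm $\|f\|_{C^\beta}$ adds to it the sup norms of the derivatives of order at most $r$.

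Let $\Pi_m$ be the polynomials of degree at most $m$, and let $E_m(g)_1$ and $E_m(g)_\infty$ be the distances from $g$ to $\Pi_m$ in $L^1[0,1]$ and $L^\infty[0,1]$. We put $\|f\|_{\infty,R}=\sup_{|x|\le R}|f(x)|$. Constants, including those implicit in $\asymp$, never depend on $K$, $\delta$, $m$ or $p$.

For $\gamma>0$, $K\ge1$ and $0\le\delta\le1$, define the *resolution*
$$M_\gamma=M_\gamma(K,\delta)=\min\Big\{\delta^{-1/\gamma},\ \sqrt{K\log\big(e+K^{-\gamma/2}/\delta\big)},\ K\Big\}.\tag{3}$$
Thus $M_\gamma\ge1$ and $M_\gamma(K,0)=K$. The expression in the abstract is of order $M_{\beta+d}^{-\beta}$.

## 3 A filtered projection view of $d_K$

In this section $d=1$, and $\tilde p$ is positive and continuous.

### 3.1 Filtering the projection

The dual basis $\tilde b_{n,K}\in\Pi_K$ is defined by $\langle\tilde b_{n,K},b_{j,K}\rangle=\mathbf 1\{n=j\}$. Hence $\tilde q_K=\sum_n\mathbb Q_K(n)\tilde b_{n,K}$ is the $K$th partial sum of the Legendre series of $\tilde q$. This operation is unstable, and Theorems 4.3 and 4.4 of [dFVOM25] fail as stated. The first asserts that $\|\tilde q_K-1\|_\infty\le(K+1)^2d_K$.

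**Proposition 3.1 (Instability of the unfiltered formula).**

(i) For each $K\ge1$ there is a continuous pdf $p$ with $\|\tilde q_K-1\|_\infty=2^{-K}\binom{2K+1}{K}(K+1)^2d_K>0$.

(ii) There is a continuous pdf $p$, with $\tilde q\in C[0,1]$, for which the sequence (1) is unbounded at the median of $\tilde p$.

*Proof.* See Appendix B.1.

Fix an even $C^\infty$ function $a$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$. For integers $1\le m\le K/2$ and $z\in\mathbb R^{K+1}$, define
$$V_mg=\sum_{j\ge0}a(j/m)\langle g,\ell_j\rangle\ell_j,\qquad \mathcal R_mz=\sum_{n=0}^Kz_n\,V_m\tilde b_{n,K}.$$
The operator $V_m$ is a self-adjoint mean of de la Vallée Poussin type.

**Lemma 3.2 (Filtered dual basis).** The operators $V_m$ are uniformly bounded on $L^1$ and $L^\infty$, and $\mathcal R_m\Phi_K=V_m$. Moreover,
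$$\|g-V_mg\|_u\le CE_{\lfloor m/2\rfloor}(g)_u\quad(u=1,\infty),\qquad \|\mathcal R_mz\|_1\le Ce^{4m^2/K}\|z\|_1 .$$

*Proof.* See Appendix B.2.

### 3.2 Approximation error

Let $A_m$ be the $L^2$ projection onto piecewise polynomials of degree $\lceil\beta\rceil-1$ on $m$ equal subintervals of $[0,1]$.

**Theorem 3.3 (Sharp bound for the density ratio).** Let $\beta,L>0$.

(i) If $\tilde q\in C^\beta[0,1]$, $\|\widehat{\mathbb Q}-\mathbb Q_K\|_1\le\delta$ and $2\lceil\beta\rceil\le m\le K/2$, then
$$\|A_m\mathcal R_m\widehat{\mathbb Q}-\tilde q\|_\infty\le C_\beta\big(m\,e^{4m^2/K}\delta+|\tilde q|_\beta\,m^{-\beta}\big).$$

(ii) For all $K\ge1$ and $\delta\in[0,1]$, with constants depending only on $\beta$ and $L$,
$$\sup\big\{\|q-1\|_\infty:\ \|\tilde q-1\|_{C^\beta}\le L,\ D_K(p,\tilde p)\le\delta\big\}\asymp M_{\beta+1}^{-\beta}.$$

(iii) There are absolute constants $C,K_0$ such that, for $K\ge K_0$ and $\tilde q\in C^2[0,1]$,
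$$\|q-1\|_\infty\le CK^{3/2}d_K(p,\tilde p)+\frac{\|\tilde q''\|_\infty}{8K}.$$
The order $K^{3/2}$ cannot be lowered.

*Proof.* See Appendix B.3.

**Remark 3.4.** The derivative in (2) has to be taken in the quantile variable. Indeed, dilating both pdfs preserves $d_K$ and $\|q-1\|_\infty$ but makes $\|q''\|_\infty$ arbitrarily small. With the same reading, integrating or maximizing (iii) over directions improves $(K+1)^2$ to $CK^{3/2}$ in [dFVOM25, Theorem 5.1].

## 4 Joint density approximation via sliced ISL

Let $d\ge1$. With $\kappa_d=|\mathbb S|/(2(2\pi)^d)$, where $|\mathbb S|$ is the surface measure ($2$ if $d=1$), the backprojection filter at scale $h$ is
$$\psi_h(y)=\kappa_d\int_{\mathbb R}|r|^{d-1}a(hr)e^{iry}\,dr .$$
Let $\tilde p>0$, and let $\widehat{\mathbb Q}^s\in\mathbb R^{K+1}$ be approximate histograms, measurable in $s$. Our replacement for (1) is
$$\widehat p(x)=\tilde p(x)+\int_{\mathbb S}\int_0^1\psi_h\big(\tilde F_s^{-1}(t)-s\cdot x\big)\,\mathcal R_m\big(\widehat{\mathbb Q}^s-\mathbb U_K\big)(t)\,dt\,d\sigma(s).\tag{4}$$
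Like (1), it uses only the reference and the histograms, and it is affine in the histograms.

**Theorem 4.1 (Explicit density approximation).** Let $\tilde p$ be a positive continuous pdf on $\mathbb R^d$. There is a sequence $h_K\to0$, depending only on $\tilde p$, with the following property. For every continuous pdf $p$, formula (4) with $\widehat{\mathbb Q}^s=\mathbb Q_K^s$, $m=\lfloor K/2\rfloor$ and $h=h_K$ converges to $p$ locally uniformly as $K\to\infty$.

*Proof.* See Appendix C.1.

### 4.1 Optimal error

Call $\tilde p$ *regular* if it is positive and continuous, and its slices are $C^\infty$ with every derivative bounded on compact intervals uniformly in $s$. Finite mixtures of nondegenerate Gaussian, Student and Cauchy densities are regular.

Fix a regular $\tilde p$ and $R>0$. On $[-R-1,R+1]$, positivity and continuity bound $\tilde p_s$, $\tilde F_s$ and $1-\tilde F_s$ away from zero uniformly in $s$. Therefore
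$$\theta_s(y)=2\arcsin\sqrt{\tilde F_s(y)}$$
maps this interval diffeomorphically into $(0,\pi)$, and all derivatives of $\theta_s$ and of its inverse $y_s$ are bounded uniformly in $s$. Let $\Lambda$ bound $|\theta_s'|$ and $|y_s'|$.

Let $\mathcal P(\beta,L)$ be the set of pdfs $p$ with $\|p-\tilde p\|_{C^\beta(\mathbb R^d)}\le L$ that, **when $d$ is even**, also satisfy
$$\int_{\mathbb S}E_n(\tilde q^s)_1\,d\sigma(s)\le L(n+1)^{-\beta}\qquad(n\ge0).\tag{5}$$
By Jackson's theorem, a bound on $\int\|\tilde q^s-1\|_{C^\beta}\,d\sigma$ implies (5), up to the constant. Condition (5) is thus weaker than the smoothness of the sliced ratios needed to apply (2) slice by slice.

**Theorem 4.2 (Optimal approximation of the joint density).** Let $\tilde p$ be regular, $\beta,L,R>0$, $K\ge1$ and $\delta\in[0,1]$. Put $M=M_{\beta+d}(K,\delta)$.

(i) Let $p\in\mathcal P(\beta,L)$ and $\int\|\widehat{\mathbb Q}^s-\mathbb Q^s_K\|_1\,d\sigma\le\delta$. Take $m=\lfloor M/4\rfloor$ and $h=4\Lambda/m$ in (4), with $\widehat p=\tilde p$ if $m=0$. Then
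$$\|\widehat p-p\|_{\infty,R}\le CM^{-\beta}.$$
In particular, $D_K(p,\tilde p)\le\delta$ implies $\|p-\tilde p\|_{\infty,R}\le CM^{-\beta}$.

(ii) Suppose that $\tilde p$ is spherically symmetric, or that $\delta\ge K^{-B}$ for a fixed $B>0$. Then there is $p\in\mathcal P(\beta,L)$ with $|p-\tilde p|\le\tilde p/2$ such that
$$D_K(p,\tilde p)\le\delta,\qquad\|p-\tilde p\|_{\infty,R}\ge cM^{-\beta}.$$
Consequently, every reconstruction from histograms with error $\delta$ has worst-case error at least $cM^{-\beta}/2$ on $\mathcal P(\beta,L)$.

The positive constants depend only on $\tilde p,\beta,L,R$ and, where it appears, $B$.

*Proof.* See Appendices C.2 and C.3.

### 4.2 Odd and even dimensions

Condition (5) controls the tail of $\psi_h$, which is negligible only when $d$ is odd. The next theorem shows that no other method avoids this effect.

**Theorem 4.3 (Gaussian reference).** Let $\tilde p$ be the standard Gaussian pdf on $\mathbb R^d$, and let $\mathcal G$ be the set of pdfs with $\|p-\tilde p\|_{C^\beta}\le L$ and $p\le2\tilde p$. For $K\ge2$,
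$$\sup_{p\in\mathcal G,\ D_K(p,\tilde p)=0}\|p-\tilde p\|_{\infty,R}\asymp\begin{cases}K^{-\beta},&d\text{ odd},\\ K^{-\beta}+K^{-2}(\log K)^{-1-d/2},&d\text{ even}.\end{cases}$$
With exact histograms, the approximation of Theorem 4.2(i) has error at most of this order on all of $\mathcal G$. The constants depend only on $d,\beta,L,R$.

*Proof.* See Appendix C.4.

### 4.3 Arbitrary references

The reference may be rough, may vanish, or may change during training. The last theorem gives the best bound that is uniform over all references.

**Theorem 4.4 (Reference-free bound).** For all $K\ge1$ and $\delta\in[0,1]$,
$$\sup\big\{\|p-\tilde p\|_\infty:\ \|p-\tilde p\|_{C^\beta}\le L,\ D_K(p,\tilde p)\le\delta\big\}\asymp M_1(K,\delta)^{-\beta/(\beta+d)}.$$
The supremum is over all pairs of pdfs on $\mathbb R^d$, and the constants depend only on $d,\beta,L$. Finite mixtures of centered Gaussians attain the lower bound.

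*Proof.* See Appendix C.5.

## 5 Summary and concluding remarks

Sliced rank histograms yield the joint density through the closed formula (4), with an error of optimal order in both the rank parameter and the histogram error. The resolution (3) also shows how large $K$ must be. Under the hypotheses of Theorem 4.2, with a spherically symmetric reference, accuracy $\varepsilon$ requires $K\gtrsim\varepsilon^{-1/\beta}$ even when the loss is zero. Once $K\gtrsim\varepsilon^{-2/\beta}$, a loss $D_K\lesssim\varepsilon^{1+d/\beta}$ suffices, and increasing $K$ further does not relax this requirement.

## A Auxiliary results

This appendix collects the following tools.

- Lemmas A.1 and A.2 bound the attenuation of degree $m$ by $\Phi_K$ from both sides.
- Lemma A.3 constructs localized functions orthogonal to $\Pi_m$.
- Lemma A.4 records two properties of the resolution (3).

We use the substitution $t=\sin^2(\theta/2)$, which identifies $\Pi_m$ with the cosine polynomials of degree at most $m$. The inequalities of Bernstein, Markov, Favard and Jackson can be found in [DL93].

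**Lemma A.1.** Let $m\le K/2$ and $P=\sum_nc_nb_{n,K}\in\Pi_m$. Then $\max_n|c_n|\le e^{4m^2/K}\|P\|_\infty$.

For Chebyshev polynomials, [VKVK19, Lemma 4.4] gives the bound $(K+1)e^{m^2/K}$. We need a version without the factor $K+1$.

*Proof.* The Durrmeyer operator $\mathcal Dg=(K+1)\sum_n\langle g,b_{n,K}\rangle b_{n,K}$ satisfies $\mathcal D\ell_j=\lambda_{j,K}\ell_j$ for $j\le K$, where [Der81]
$$\lambda_{j,K}=\frac{K!\,(K+1)!}{(K-j)!\,(K+j+1)!}=\prod_{k>K}\Big(1-\frac{j(j+1)}{k(k+1)}\Big).$$
The product form (cf. [BX91]) holds because its $k$th factor is $\lambda_{j,k-1}/\lambda_{j,k}$ and $\lambda_{j,k}\to1$ as $k\to\infty$.

The operator $\mathcal L=-\partial_t\,t(1-t)\,\partial_t$ satisfies $\mathcal L\ell_j=j(j+1)\ell_j$. With $x=1-2t=\cos\theta$ it equals $-\partial_\theta^2+x\partial_x$. By the Bernstein and Markov inequalities, its norm on $(\Pi_m,\|\cdot\|_\infty)$ is at most $2m^2$. Since $2m^2/(k(k+1))\le\frac12$ for $k>K$, Neumann series on this space give
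$$\|\mathcal D^{-1}\|\le\prod_{k>K}\Big(1-\frac{2m^2}{k(k+1)}\Big)^{-1}\le e^{4m^2/K}.$$
Finally, $c_n=\langle\mathcal D^{-1}P,(K+1)b_{n,K}\rangle$, and $(K+1)b_{n,K}$ is a pdf. ∎

**Lemma A.2.** If $P=\sum_nc_nb_{n,K}$ with all $|c_n|\le1$, then $E_m(P)_\infty\le5e^{-m^2/(25K)}$. Consequently, if $g\perp\Pi_m$, then
$$\|\Phi_Kg\|_1\le5e^{-m^2/(25K)}\|g\|_1,$$
and $\Phi_Kg=0$ when $m\ge K$.

*Proof.* Let $T(\theta)=P(\sin^2(\theta/2))$. For complex $\theta$,
$$|T(\theta)|\le\big(|\sin(\theta/2)|^2+|\cos(\theta/2)|^2\big)^K=\cosh^K(\operatorname{Im}\theta)\le e^{K(\operatorname{Im}\theta)^2/2}.$$
For $r\ge1$, Cauchy's estimate on circles of radius $\sqrt{r/K}$ gives $\|T^{(r)}\|_\infty\le(eKr)^{r/2}$ on $\mathbb R$. Favard's inequality gives $E_m(P)_\infty\le\frac\pi2m^{-r}\|T^{(r)}\|_\infty$. For $r=\lfloor m^2/(e^3K)\rfloor$ we obtain $E_m(P)_\infty\le\frac\pi2e^{-r}$, which also holds when $r=0$. This proves the first claim. The others follow because $\|\Phi_Kg\|_1$ is the supremum of $\langle g,P\rangle$ over all such $P$. ∎

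The next construction uses divided differences, in the manner of the dual polynomials of [Špa08, BT13].

**Lemma A.3.** For each $m\ge1$ there are real numbers $e_k=e_{-k}$, $|k|\le2m$, with $e_0=1$, $|e_k|\le1$ and $\sum|e_k|\le4$, that have the following property. If $\zeta$ is bounded and supported in $[-\frac12,\frac12]$, and $\nu\ge4m+1$, then
$$g(t)=\sum_ke_k\,\zeta\big(\nu(t-\tfrac12)-k\big)\tag{6}$$
is supported in $[0,1]$ and orthogonal to $\Pi_m$.

*Proof.* Let $\omega(x)=x(x^2-1)\prod_{j=1}^m(x^2-4j^2)$. Put $e_k=\omega'(0)/\omega'(k)$ at its $2m+3$ zeros, and $e_k=0$ elsewhere. Then $\sum e_kP(k)$ is a multiple of a divided difference of order $2m+2$, so it vanishes for $P\in\Pi_m$. Wallis' product and a direct computation give
$$|e_1|=\frac12\prod_{j=1}^m\Big(1-\frac1{4j^2}\Big)^{-1}\le\frac\pi4,\qquad|e_{2j}|=\frac{m!^2}{(4j^2-1)(m+j)!\,(m-j)!}\le\frac1{4j^2-1}.$$
Hence $\sum|e_k|\le2+\pi/2$. For $P\in\Pi_m$, the integral $\int\zeta(\nu(t-\frac12)-k)P(t)\,dt$ is a polynomial in $k$ of degree at most $m$. This proves the orthogonality. ∎

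**Lemma A.4.** Let $M'_\gamma$ be the minimum of the first two entries in (3).

(i) If $m\le M_\gamma/4$, then $e^{4m^2/K}\delta\le C_\gamma M_\gamma^{-\gamma}$.

(ii) If $\delta>0$ and $m\ge5M'_\gamma$, then $m^{-\gamma}e^{-m^2/(25K)}\le\delta$. In particular, $m=\lceil5M_\gamma\rceil$ satisfies either this inequality or $m\ge K$.

*Proof.* The case $\delta=0$ is trivial. Otherwise put $X=K^{-\gamma/2}/\delta$.

For (i), we have $e^{4m^2/K}\le(e+X)^{1/4}$ and $M_\gamma^\gamma\delta\le\min\{1,X^{-1}\log^{\gamma/2}(e+X)\}$. The product of these bounds is bounded in $X$.

For (ii), either $m\ge\delta^{-1/\gamma}$, or $m\ge5\sqrt{K\log(e+X)}$. In the second case $m^{-\gamma}e^{-m^2/(25K)}\le K^{-\gamma/2}/X=\delta$. ∎

We also use two standard facts. The first is interpolation: if $m\ge1$ and the derivatives of $f$ of each order $j\le\lceil\beta\rceil$ are bounded by $Am^j$, then $\|f\|_{C^\beta}\le CAm^\beta$.

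The second is non-stationary phase [Hör83, Theorem 7.7.1]: $\int ue^{i\lambda\varphi}=O(\lambda^{-N})$ for every $N$. This holds uniformly over smooth amplitudes $u$ supported in a fixed ball and real phases $\varphi$ with $|\nabla\varphi|$ bounded below on $\operatorname{supp}u$, provided their derivatives of each order are uniformly bounded there.

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

Every continuous pdf $\tilde q$ on $[0,1]$ arises from the continuous pdf $p=\tilde p\cdot(\tilde q\circ\tilde F)$.

(i) Let $P_K$ be the Legendre polynomial with $P_K(1)=1$, and take $\tilde q(t)=1+\frac12P_K(2t-1)$. Then $\tilde q_K=\tilde q$ and $\|\tilde q_K-1\|_\infty=\frac12$. Only the leading coefficient $\pm\binom Kn$ of $b_{n,K}$ contributes to its pairing with $P_K(2t-1)$, and $\int_0^1t^KP_K(2t-1)\,dt=K!^2/(2K+1)!$. Hence
$$(K+1)^2d_K=(K+1)\frac{2^{K-1}K!^2}{(2K+1)!}=2^{K-1}\binom{2K+1}K^{-1}.$$

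(ii) By du Bois-Reymond's example and the localization principle, there is a continuous $u$, supported near $\pi/2$, whose cosine partial sums at $\pi/2$ are unbounded. Define $g(\sin^2(\theta/2))=u(\theta)/\sqrt{\sin\theta}$. By equiconvergence [Sze75, Theorem 9.1.2], the Legendre partial sums of $g$ at $t=\frac12$ differ from those cosine sums by $o(1)$. Take $\tilde q=1+\varepsilon(g-\int g)$ with $\varepsilon>0$ small. ∎

### B.2 Proof of Lemma 3.2

By a theorem of Fejér, the second-order Cesàro means $\mathcal C_j$ of the Legendre series are positive operators (*Math. Ann.* 67, 1909). They are self-adjoint and fix constants, so they are contractions on $L^1$ and $L^\infty$. Three summations by parts give
$$V_m=-\sum_{j<m}\Delta^3a(j/m)\binom{j+2}2\mathcal C_j,$$
where $\Delta$ is the forward difference in $j$. Since $|\Delta^3a(j/m)|\le Cm^{-3}$, the $V_m$ are uniformly bounded. They fix $\Pi_{\lfloor m/2\rfloor}$, which gives the bound on $g-V_mg$.

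The sum $\sum_n(\Phi_Kg)_n\tilde b_{n,K}$ is the $K$th Legendre partial sum of $g$, so $\mathcal R_m\Phi_Kg=V_mg$. Finally, for $\|w\|_\infty\le1$,
$$\langle w,\mathcal R_mz\rangle=\sum_nz_n\langle V_mw,\tilde b_{n,K}\rangle.$$
The last pairings are the Bernstein coefficients of $V_mw\in\Pi_m$, and Lemma A.1 bounds them by $Ce^{4m^2/K}$. ∎

### B.3 Proof of Theorem 3.3

(i) Rescaling each subinterval and using Taylor's formula gives
$$\|A_mg\|_\infty\le C\min\{\|g\|_\infty,\,m\|g\|_1\},\qquad\|A_mg-g\|_\infty\le C|g|_\beta m^{-\beta}.$$
Write
$$A_m\mathcal R_m\widehat{\mathbb Q}-\tilde q=A_m\mathcal R_m(\widehat{\mathbb Q}-\mathbb Q_K)+A_m(V_m\tilde q-\tilde q)+(A_m\tilde q-\tilde q).$$
Now apply Lemma 3.2 and Jackson's inequality $E_n(g)_\infty\le C|g|_\beta n^{-\beta}$, valid for $n\ge\lceil\beta\rceil$.

(ii) Let $M=M_{\beta+1}$. If $M<8\lceil\beta\rceil$, the upper bound follows from $\|q-1\|_\infty\le L$. Otherwise apply (i) with $\widehat{\mathbb Q}=\mathbb U_K$ and $m=\lfloor M/4\rfloor$, note that $A_m\mathcal R_m\mathbb U_K=1$, and use Lemma A.4(i).

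For the lower bound, take $m=\lceil5M\rceil$, $\nu=4m+1$ and $\zeta=a(2\,\cdot)$ in (6), and put $\tilde q=1+\varepsilon m^{-\beta}g$. Then $\|\tilde q-1\|_{C^\beta}\le C\varepsilon$ and $\tilde q(\frac12)-1=\varepsilon m^{-\beta}$. Since $\|g\|_1\le C/m$, Lemmas A.2 and A.4(ii) give $D_K\le C\varepsilon\delta$. Choose $\varepsilon$ small.

(iii) Use (i) with $\beta=2$, $\widehat{\mathbb Q}=\mathbb U_K$ and $m=\lceil A\sqrt K\rceil$, where $A^2\ge8C_2$. For optimality, use the smooth example from (ii) with $L=1$ and $\delta=A'K^{-3/2}$. It has $\|q-1\|_\infty\ge c(A')^{2/3}/K$, which exceeds $1/K$ for a large constant $A'$. The coefficient of $D_K$ must therefore be at least a constant times $\sqrt K$. ∎

## C Proofs of Section 4

Write $f=p-\tilde p$, and let $\mathcal F$ denote the Fourier transform. Define $\phi_h$ by $\mathcal F\phi_h(\xi)=a(h|\xi|)$. The Schwartz function $\phi_1$ has integral one and vanishing higher moments. Taylor's formula and polar coordinates give
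$$\|\phi_h*f-f\|_\infty\le C|f|_\beta h^\beta,\qquad\phi_h(x)=\int_{\mathbb S}\psi_h(s\cdot x)\,d\sigma(s).\tag{7}$$

We have $\psi_h=h^{-d}\psi_1(\cdot/h)$. For odd $d$, the function $|r|^{d-1}a(r)$ is smooth, so $\psi_1$ is Schwartz. For every $d$ and $k\ge0$, the derivative of order $d+k$ of $r^k|r|^{d-1}a(r)$ is a finite measure, so
$$|\psi_h^{(k)}(y)|\le C_k(h+|y|)^{-d-k}.\tag{8}$$

When $\tilde p>0$, put $g_s=\tilde q^s-1$ and $w_{s,x}(t)=\psi_h(\tilde F_s^{-1}(t)-s\cdot x)$. Then $\|g_s\|_1\le2$, and (7) gives $\phi_h*f(x)=\int\langle w_{s,x},g_s\rangle\,d\sigma$. Since $\mathcal R_m(\mathbb Q_K^s-\mathbb U_K)=V_mg_s$, we obtain
$$\widehat p(x)-p(x)=(\phi_h*f-f)(x)+\int\langle V_mw_{s,x}-w_{s,x},g_s\rangle\,d\sigma+\int\big\langle w_{s,x},\mathcal R_m(\widehat{\mathbb Q}^s-\mathbb Q^s_K)\big\rangle\,d\sigma.\tag{9}$$

### C.1 Proof of Theorem 4.1

The last term of (9) is zero. For fixed $s$ and $h$, the functions $w_{s,x}$ with $|x|\le1/h$, extended by zero at the endpoints, form a compact subset of $C[0,1]$. By Lemma 3.2, $V_m$ tends to the identity uniformly on this set. Dominated convergence shows that, for each $h$,
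$$\eta(h,m)=\int\sup_{|x|\le1/h}\|V_mw_{s,x}-w_{s,x}\|_\infty\,d\sigma\longrightarrow0\qquad(m\to\infty).$$
The quantity $\eta$ does not involve $p$. Choose $h_K\to0$ so slowly that $\eta(h_K,\lfloor K/2\rfloor)\to0$. The second term of (9) is at most $2\eta$ for $|x|\le1/h_K$. The first tends to zero locally uniformly because $f$ is continuous and integrable. ∎

### C.2 Proof of Theorem 4.2(i)

If $m=0$, the error is at most $L$ and $M<4$. Assume now that $m\ge1$ and $|x|\le R$. The first term of (9) is $O(m^{-\beta})$ by (7). By (8) and Lemmas 3.2 and A.4(i), the third is at most $Cm^de^{4m^2/K}\delta\le CM^{-\beta}$.

For the second term, split $\psi_h=a\psi_h+(1-a)\psi_h$, and accordingly $w_{s,x}=w^0+w^1$.

**Local part.** In the variable $\theta$, the function $w^0$ is smooth and compactly supported in $(0,\pi)$. Its $j$th cosine coefficient is bounded by a constant times
$$\sum_\pm\int_{|r|\le1/h}|r|^{d-1}\Big|\int a\big(y_s(\theta)-s\cdot x\big)\,e^{ij(\pm\theta+ry_s(\theta)/j)}\,d\theta\Big|\,dr .$$
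For $j>m/2$, the choice $h=4\Lambda/m$ ensures that $|ry_s'/j|\le\frac12$. By non-stationary phase, the coefficient is $O(m^dj^{-N})$ for every $N$, uniformly in $s$ and $x$. Summing over $j>m/2$ with $N>\beta+d+1$ gives $E_{\lfloor m/2\rfloor}(w^0)_\infty\le Cm^{-\beta}$. Hence $|\langle V_mw^0-w^0,g_s\rangle|\le Cm^{-\beta}$.

**Far part.** If $d$ is odd, then $\psi_1$ is Schwartz, so $\|w^1\|_\infty\le Cm^{-\beta}$. This suffices because $V_m$ is bounded. If $d$ is even, then $\|w^1\|_\infty\le C$ by (8), and self-adjointness gives
$$|\langle V_mw^1-w^1,g_s\rangle|=|\langle w^1,V_mg_s-g_s\rangle|\le CE_{\lfloor m/2\rfloor}(\tilde q^s)_1 .$$
By (5), the integral over $s$ is $O(m^{-\beta})$.

This proves the bound. The last assertion is the case $\widehat{\mathbb Q}^s=\mathbb U_K$, for which $\widehat p=\tilde p$. ∎

### C.3 Proof of Theorem 4.2(ii)

We construct a smooth real function $u$, supported in $\{|x|\le R\}$, with $\int u=0$ and
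$$\|u\|_{C^\beta}\le C,\qquad\|u\|_\infty\ge cM^{-\beta},\qquad\sup_s\sum_n\Big|\int b_{n,K}(\tilde F_s(s\cdot x))\,u(x)\,dx\Big|\le C\delta.\tag{10}$$
For a small constant $\varepsilon$, the pdf $p=\tilde p+\varepsilon u$ then has the required properties. To check (5), note that the slices $u_s$ are supported in $[-R,R]$ and bounded in $C^\beta$. By regularity, $\tilde q^s-1=\varepsilon(u_s/\tilde p_s)\circ\tilde F_s^{-1}$ has $C^\beta$ norm at most $C\varepsilon$, and Jackson's inequality applies.

The statement about reconstructions follows because the uniform histograms are admissible data for both $p$ and $\tilde p$.

**Spherically symmetric reference.** All slices have the same cdf $\tilde F$, and $\tilde F-\frac12$ is odd. In (6) take
$$m=\lceil5M\rceil,\qquad\zeta=a(2\,\cdot),\qquad\nu=\frac{2m+1}{\tilde F(R)-1/2}.$$
The function $G=\tilde F'\cdot(g\circ\tilde F)$ is even, smooth and supported in $(-R,R)$. It satisfies $\int G=0$, $G(0)=\tilde F'(0)$ and $\|G^{(j)}\|_1\le C_jm^{j-1}$. Therefore
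$$|\mathcal FG(r)|\le C_Nm^{-1}(1+|r|/m)^{-N}\qquad\text{for every }N.\tag{11}$$

Define $u_0$ by $\mathcal Fu_0(\xi)=\mathcal FG(|\xi|)$, so that every slice of $u_0$ equals $G$. Since $G$ is even, $\mathcal FG(\sqrt{z\cdot z})$ is entire on $\mathbb C^d$. It is bounded by $\|G\|_1e^{R|\operatorname{Im}z|}$, because $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. By the Paley–Wiener–Schwartz theorem, $u_0$ is supported in $\{|x|\le R\}$. By (11), its derivatives of order $j$ are $O(m^{d-1+j})$.

We next bound $\|u_0\|_\infty$ from below. We have $\int\mathcal FG=2\pi G(0)$. By (11), there is an even $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, independent of $m$, with $\int\mathcal FG(r)\chi(r/m)\,dr\ge\pi G(0)$. Let $k$ be the Schwartz function with $\mathcal Fk(\xi)=|\xi|^{1-d}\chi(|\xi|)$. Parseval's identity gives
$$\|u_0\|_\infty\|k\|_1\ge\int u_0(x)\,m^dk(mx)\,dx=\kappa_dm^{d-1}\int\mathcal FG(r)\chi(r/m)\,dr\ge cm^{d-1}.$$

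Thus $u=m^{1-d-\beta}u_0$ satisfies the first two bounds in (10). The sum in the third equals $m^{1-d-\beta}\|\Phi_Kg\|_1$. By Lemma A.2, it is zero if $m\ge K$ and at most $Cm^{-\beta-d}e^{-m^2/(25K)}$ otherwise. Lemma A.4(ii) completes this case.

**General regular reference, $\delta\ge K^{-B}$.** Here $M'=M'_{\beta+d}\le C_BM$. Put $m=\lceil5M'\rceil+m_0$, with $m_0$ a large constant. Since $m\ge\min\{\delta^{-1/(\beta+d)},\sqrt K\}$, we have $m^{-N}\le\delta$ for $N\ge\max\{\beta+d,2B\}$.

Choose a real Schwartz function $\rho$ with $\rho(0)=1$ and with $\mathcal F\rho$ supported in $\{2\Lambda\le|\xi|\le3\Lambda\}$. Choose a smooth $\chi_0\ge0$ supported in $\{|x|\le R\}$ with $\chi_0(0)=1$. Set
$$u_0(x)=\chi_0(x)\big(\rho(mx)-c_m\big),$$
where $c_m$ is chosen so that $\int u_0=0$.

For $0\le j\le m$ and $\xi\in\operatorname{supp}\mathcal F\rho$, the phases $\xi\cdot x\pm(j/m)\theta_s(s\cdot x)$ have gradient of length at least $\Lambda$. Writing $\rho$ as a Fourier integral, non-stationary phase gives first $c_m=O(m^{-N})$ and then
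$$\int u_0(x)\cos\big(j\theta_s(s\cdot x)\big)\,dx=O(m^{-N})$$
for every $N$, uniformly in $s$ and $j\le m$. Also $\|u_0\|_1\le Cm^{-d}$, and $u_0(0)\ge\frac12$ when $m_0$ is large.

Let $P$ have Bernstein coefficients bounded by one. By Lemma A.2, it is within $5e^{-m^2/(25K)}$ of a cosine polynomial of degree $m$, whose coefficients are then bounded by $12$. Hence
$$\Big|\int u_0(x)P(\tilde F_s(s\cdot x))\,dx\Big|\le Cm^{-d}e^{-m^2/(25K)}+C_Nm^{1-N}.$$
Take $N$ large and apply Lemma A.4(ii). The function $u=m^{-\beta}u_0$ then satisfies (10). ∎

### C.4 Proof of Theorem 4.3

Theorem 4.2 gives the lower bound $K^{-\beta}$ in all dimensions, and the upper bound for odd $d$. So let $d$ be even. We may assume that $K$ is large. Let $\tilde F$ be the standard normal cdf, and put $b=1+d/2$.

**Upper bound.** In Appendix C.2, condition (5) was used only for the far part. On $\mathcal G$ we have $|g_s|\le1$, so this part is at most $CE_{\lfloor m/2\rfloor}(w^1)_1$, where $m=\lfloor K/4\rfloor$.

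Put $\tau=\min\{t,1-t\}$ and $y=\tilde F^{-1}(t)$. Mills' ratio gives $1+y^2\asymp\log(1/\tau)$ and $|y^{(k)}|\le C\tau^{-k}(1+|y|)^{-1}$ for $k=1,2,3$. With (8), the chain rule yields
$$|(w^1)^{(k)}(t)|\le C\tau^{-k}\log^{-b}(1/\tau),\qquad k=1,2,3.\tag{12}$$
On $[0,\frac12]$ define $v(t)=w^1(t)-a(K^2t)\big(w^1(t)-w^1(K^{-2})\big)$, and define $v$ in the same way near $t=1$. For $t\le K^{-2}$, (12) gives
$$|w^1(t)-w^1(K^{-2})|\le C(\log K)^{-b}\log\frac1{K^2t}.$$
Thus $\|w^1-v\|_1\le CK^{-2}(\log K)^{-b}$. Moreover, $v'''$ obeys the bound (12) and vanishes for $\tau<K^{-2}/2$.

We use the weighted Jackson inequality $E_n(v)_1\le Cn^{-3}\|(t(1-t))^{3/2}v'''\|_1$, valid for $n>3$ [DT87, Theorems 2.1.1 and 7.2.1]. It gives
$$E_{\lfloor m/2\rfloor}(v)_1\le CK^{-3}\int_{K^{-2}/2}^{1/2}\tau^{-3/2}\log^{-b}(1/\tau)\,d\tau\le CK^{-2}(\log K)^{-b}.$$
This proves the upper bounds.

**Lower bound: a hidden slice.** Choose a nonzero $\chi\ge0$ in $C_c^\infty(2,3)$, and let $Z(v)=\int\chi(\xi)\sin(v\xi)\,d\xi$. This is an odd Schwartz function. Two integrations by parts give
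$$\int_0^\infty Z(v)\,v\,dv=0,\qquad\int_0^\infty Z(v)\,v\log v\,dv=-\frac\pi2\int\frac{\chi(\xi)}{\xi^2}\,d\xi\ne0.\tag{13}$$
Define
$$T(\theta)=\sum_{k\in\mathbb Z}(-1)^kZ(K(\theta-k\pi)),\qquad g(\sin^2(\theta/2))=T(\theta)\quad(0\le\theta\le\pi).$$
The function $T$ is odd and $2\pi$-periodic, it satisfies $T(\pi-\theta)=T(\theta)$, and it has no frequencies in $[-2K,2K]$. For $P\in\Pi_K$ it follows that
$$\langle g,P\rangle=\frac14\int_{-\pi}^\pi T(\theta)P(\sin^2(\theta/2))\sin\theta\,d\theta=0 .$$

The function $G=\tilde F'\cdot(g\circ\tilde F)$ is smooth and even, so we can write $G(y)=H(y^2/2)$. We claim that, for every $j$ and uniformly in $K$,
$$|H^{(j)}(z)|\le C_je^{-z}\quad(z\ge0),\qquad|H^{(j)}(z)|\le C_jK^{-3}\quad(0\le z\le1).\tag{14}$$
On compact subsets of $(0,\pi)$, all derivatives of $T$ are $O(K^{-3})$. This gives the second bound, because for an even function the derivatives of order $j$ in $y^2$ are controlled by those of order $2j$ in $y$.

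For $z\ge1$, take $y<0$ and use
$$t=\tilde F(-\sqrt{2z})=e^{-z}\int_0^\infty\frac{e^{-v}\,dv}{\sqrt{4\pi(z+v)}}.$$
It shows that $\log t$, and hence $\log\theta$, has bounded $z$-derivatives of every positive order. On $(0,\pi/2]$, the functions $(\theta\partial_\theta)^jT$ are bounded uniformly in $K$. Since $H(z)=(2\pi)^{-1/2}e^{-z}T(\theta)$, the first bound follows.

**Lower bound: the joint density.** Define $u$ by Abel inversion,
$$u(x)=c_0\int_0^\infty v^{-1/2}H^{(d/2)}(|x|^2/2+v)\,dv.$$
Integration over a hyperplane at distance $|y|$ from the origin gives a nonzero multiple of $c_0\int_0^\infty v^{d/2-1}H^{(d/2)}(y^2/2+v)\,dv$, and hence of $c_0H(y^2/2)$. Choose $c_0$, depending only on $d$, so that all slices of $u$ equal $G$. By (14), $|u|\le C\tilde p$ and $\|u\|_{C^\beta}\le C$. For a small constant $\varepsilon$, the pdf $p=\tilde p+\varepsilon u$ therefore lies in $\mathcal G$ and has $D_K(p,\tilde p)=0$.

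It remains to estimate $u(0)$. Discard the integral over $[0,1]$ and integrate by parts $d/2$ times. By (14), for a constant $c_1\ne0$,
$$u(0)=c_1\int_{-\infty}^{-\sqrt2}|y|^{-d}G(y)\,dy+O(K^{-3}).$$
Put $W(\theta)=|\tilde F^{-1}(\sin^2(\theta/2))|^{-d}$, and substitute $G(y)\,dy=\frac12T(\theta)\sin\theta\,d\theta$ and $\theta=v/K$. The rapid decay of $Z$ and the first identity in (13) give
$$u(0)=\frac{c_1}{2K^2}\int_0^{\sqrt K}\big(W(v/K)-W(1/K)\big)Z(v)\,v\,dv+O(K^{-3}).$$
By Mills' ratio, $\theta W'(\theta)\sim c_2\log^{-b}(1/\theta)$ as $\theta\to0$, with $c_2>0$. Hence $(\log K)^b(W(v/K)-W(1/K))$ tends to $c_2\log v$, and it is bounded by $C|\log v|$ for $v\le\sqrt K$. By dominated convergence and the second identity in (13), $K^2(\log K)^bu(0)$ has a nonzero limit. ∎

### C.5 Proof of Theorem 4.4

Let $M=M_1(K,\delta)$.

**Upper bound.** We may assume $M\ge4$, and we put $m=\lfloor M/4\rfloor$. For a closed proper arc $J$ of the circle, Selberg's construction [Mon94, Chapter 1] gives trigonometric polynomials $S^-\le\mathbf 1_J\le S^+$ of degree at most $m$ whose difference has mean $2/(m+1)$. This difference is nonnegative, so it is at most $2m+1$ times its mean. Hence $|S^\pm|\le5$.

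Taking even parts for symmetric arcs, we obtain for each $t\in(0,1)$ polynomials $P^\pm\in\Pi_m$ with
$$P^-\le\mathbf 1_{[0,t)}\le\mathbf 1_{[0,t]}\le P^+,\qquad\|P^\pm\|_\infty\le5,\qquad\int_0^1(P^+-P^-)\le C/m .$$
Let $Y\sim p_s$ have cdf $F_s$, and let $t=\tilde F_s(y)$. Then $\mathbb EP^-(\tilde F_s(Y))\le F_s(y)\le\mathbb EP^+(\tilde F_s(Y))$. Expanding $P^\pm$ in the Bernstein basis and applying Lemma A.1 gives
$$\|F_s-\tilde F_s\|_\infty\le C/m+5e^{4m^2/K}\|\mathbb Q_K^s-\mathbb U_K\|_1 .$$
Points with $t\in\{0,1\}$ are covered by monotonicity. By Lemma A.4(i), the average of the right side over $s$ is at most $C/M$. Using (7), an integration by parts and (8), we get
$$\|\phi_h*f\|_\infty\le\|\psi_h'\|_1\int\|F_s-\tilde F_s\|_\infty\,d\sigma\le Ch^{-d}/M.$$
Thus $\|f\|_\infty\le C(h^\beta+h^{-d}/M)$. Take $h=M^{-1/(\beta+d)}$.

**Lower bound.** Let $m=\lceil5M\rceil$, $\nu=4m+1$ and $h=\nu^{-1/(\beta+d)}$. For $0\le k\le2m$, let $N_k$ be the pdf of $\mathcal N(0,h^2\lambda^{2k}I)$, where $\lambda$ will be large. Put $\pi_0=1/\nu$ and $\pi_k=2/\nu$ for $k\ge1$, and define
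$$\tilde p=\sum_k\pi_kN_k,\qquad p=\sum_k\pi_k(1+\varepsilon x_k)N_k .$$
The coefficients $x_k$ are chosen below. They satisfy $\sum\pi_kx_k=0$ and converge to the numbers $e_k$ of Lemma A.3 as $\lambda\to\infty$.

All slices of $\tilde p$ have the same cdf $\tilde F$. Let $X$ be standard normal with cdf $\Psi$, and put $U_k=\tilde F(h\lambda^kX)$. As $\lambda\to\infty$,
$$U_k-\tfrac12\longrightarrow\tfrac12\operatorname{sgn}(X)\sum_{j<k}\pi_j+\pi_k\big(\Psi(X)-\tfrac12\big)\qquad\text{almost surely}.$$
The limit of $U_k$ is therefore uniform on $I_k\cup I_{-k}$, where $I_k=\frac12+\nu^{-1}[k-\frac12,k+\frac12]$. Consequently $\mathbb Q^s_K-\mathbb U_K\to\varepsilon\Phi_Kg$, where $g=\sum_{|k|\le2m}e_k\mathbf 1_{I_k}$. This function has the form (6), so $g\perp\Pi_m$ and $\|g\|_1\le4/\nu$.

If $m<K$, then $\delta>0$, and we take $x_k=e_k$. Lemmas A.2 and A.4(ii) give $D_K\le\delta$ for a small constant $\varepsilon$ and all large $\lambda$.

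If $m\ge K$, consider the matrix
$$\mathsf A_\lambda=\Big(\pi_k\,\mathbb E(U_k-\tfrac12)^{2j}\Big)_{0\le j\le K/2,\ 0\le k\le2m}.$$
It converges to a matrix $\mathsf A_\infty$ with $\mathsf A_\infty e=0$, where $e=(e_k)_{k=0}^{2m}$. The rows of $\mathsf A_\infty$ are independent. Otherwise a nonzero polynomial of degree at most $K$, even about $\frac12$, would have integral zero on each $I_k$, and so would have $4m+1>K$ zeros. For large $\lambda$ we may therefore set
$$x=e-\mathsf A_\lambda^\top(\mathsf A_\lambda\mathsf A_\lambda^\top)^{-1}\mathsf A_\lambda e.$$
Then $\mathsf A_\lambda x=0$ and $x\to e$. Odd moments about $\frac12$ vanish by symmetry, so $D_K=0$.

In both cases $p$ is a pdf for $\varepsilon\le\frac14$ and large $\lambda$. As $\lambda\to\infty$, the difference $p-\tilde p$ converges in $C^\beta$ to $\varepsilon\nu^{-1}N_0$. This limit has $C^\beta$ norm at most $C\varepsilon\nu^{-1}h^{-\beta-d}=C\varepsilon$, and its value at the origin is $\varepsilon(2\pi)^{-d/2}h^\beta$. Choosing $\varepsilon$ small and then $\lambda$ large proves the lower bound. ∎

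## D Limitations

Like (1), formula (4) assumes that the reference is known, and it integrates over all directions. The histogram error is treated in the worst case, so the bounds apply to sampling noise, but we do not claim minimax optimality in the sample size. The constants may grow with $d$. For a fixed reference that is not spherically symmetric, we have not proved the lower bound of Theorem 4.2 when $\delta$ is smaller than every power of $1/K$.
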